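\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bu}{\mathbf u}
\newcommand{\bm}{\mathbf m}
\newcommand{\by}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{The corrected Bayesian information criterion\\ with spectral labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood criteria for the number of communities are usually analyzed at the
maximum likelihood labels, but computed at labels from spectral clustering.
Hu, Qin, Yan and Zhao asked whether this substitution affects the consistency
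of their corrected Bayesian information criterion (CBIC). We answer the
question for full-rank block models with a fixed number of communities and at
least polylogarithmic degrees. When there are two or more communities,
spectral clustering with too many clusters mixes them, and the fitted
log-likelihood \emph{falls} by a constant multiple of the number of edges.
Over a bounded range of candidates, the likelihood is then consistent with no
penalty at all. When there is one community, a second cluster raises the
log-likelihood by $(4/\pi^2+o_p(1))n$. We prove that the default tuning
parameter $\lambda=1$ is consistent for all these models, whereas no
$\lambda<4/(\pi^2\log2)$ is. With exact maximization over the labels, no
$\lambda$ has this property. We also treat the degree-corrected model with
unknown degree parameters.

\medskip
\noindent{\bf KEY WORDS:} Consistency; edge eigenvectors; $k$-means; model
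selection; spectral clustering; stochastic block model.
\end{abstract}

\section{Introduction}

The nodes of a network often fall into groups with similar patterns of
connection. The standard description of such groups is the stochastic block
model (SBM) of Holland et al.\ (1983). Each of $n$ nodes has a label
$z^*(i)\in[k]=\{1,\dots,k\}$. The adjacency matrix $A$ is symmetric with zero
diagonal, and its entries above the diagonal are independent Bernoulli
variables with means $\theta^*_{z^*(i)z^*(j)}$. Most algorithms for recovering
the labels take $k$ as an input, so $k$ has to be estimated first.

A common approach is to penalize the likelihood. Salda\~na et al.\ (2017) used
the BIC penalty $\frac{k(k+1)}2\log n$. Wang and Bickel (2017) proved
consistency with a penalty of order $k^2n\log n$. Hu et al.\ (2020) proposed
the CBIC, whose penalty is
\begin{equation}\label{eq:pen}
\lambda n\log k+\frac{k(k+1)}2\log n,
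\end{equation}
and recommended $\lambda=1$ as the default. Their consistency theorem requires
$\lambda$ to exceed a bound containing an unidentified constant, and it
concerns the likelihood maximized over all $k^n$ labelings. Their experiments
use spectral clustering instead. They left open whether this approximation
affects consistency, and suggested studying the question for specific
algorithms.

Existing results do not decide the question. Penalties of order $\log n$ are
known to suffice for likelihoods in which the labels are summed out (Cerqueira
and Leonardi, 2020; Cerqueira et al., 2026). Wang and Bickel (2017) allow
strongly consistent plug-in labels with their heavier penalty. These arguments
control all labelings at once, and they pay a price of order at least $n$ for
the labels, either in the penalty or through the label probabilities. For
spectral methods themselves, Jin et al.\ (2023) showed that fitting too few
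clusters does not split a community, and Ma et al.\ (2021) used binary
segmentation to obtain nested partitions. What is missing is a description of
spectral clustering with too many clusters. In that case it uses eigenvectors
that belong to the noise and are not separated from the rest of the spectrum.

We give such a description. One might expect the extra clusters to subdivide
the true communities, which would raise the likelihood. We prove that this is
false whenever $k\ge2$. A positive fraction of the nodes are placed with a
community other than their own, and the resulting loss is of larger order than
any gain from overfitting. A penalty is therefore needed only when $k=1$,
where we compute the gain. It follows that the CBIC with spectral labels and
$\lambda=1$ is consistent for every model under consideration. The exactly
maximized CBIC is not, so the approximation does affect consistency, and it
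helps.

The proof shows that the extra eigenvectors have a Gaussian empirical
distribution within each community. Gaussian limits for eigenvector entries
are known for Wigner matrices (Knowles and Yin, 2013) and for
Erd\H{o}s--R\'enyi graphs of polynomial degree (Bourgade et al., 2017; He et
al., 2025). Taing and Levin (2026) proved delocalization of the extra
eigenvectors in a class of low-rank models. We need unequal variances, a mean
of rank $k$, the normalized Laplacian and polylogarithmic degrees, so we give a
separate proof. The idea of treating all approximate eigenvectors together is
due to Backhausz and Szegedy (2019), who used a different method for random
regular graphs.

Section~\ref{s:def} defines the procedure. Section~\ref{s:lr} studies the
log-likelihood ratio, and Section~\ref{s:cons} gives the consistency theorem.
Section~\ref{s:dc} covers degree correction, and Section~\ref{s:disc}
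discusses the limits of the results. The proofs are in the Appendix.

\section{Corrected BIC with spectral labels}\label{s:def}

Write $\theta^*=\rho_nB$ and $d=n\rho_n$, and let $n_a$ be the size of
community $a$. We work under the following conditions.

\medskip\noindent
(A1) The number $k$ is fixed, and $n_a/n\to\pi_a>0$ for each $a$.\\
(A2) The symmetric matrix $B$ is fixed and nonsingular, with entries in $(0,1)$.\\
(A3) $\rho_n\le1$, $\rho_n\to\rho\in[0,1]$ and $d\ge(\log n)^{20}$.
\medskip

Nonsingularity is the usual condition for spectral clustering. The communities
need not be assortative or of equal size. Condition (A3) includes both dense
and sparse networks.

Let $D$ be the diagonal matrix of degrees $D_i$. All results for the SBM hold
for both
\[
\mathcal L=A/\sqrt d\qquad\text{and}\qquad\mathcal L=\sqrt d\,D^{-1/2}AD^{-1/2}.
\]
Let $\bu_1,\bu_2,\dots$ be orthonormal eigenvectors of $\mathcal L$, with
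eigenvalues ordered so that $|\kappa_1|\ge|\kappa_2|\ge\cdots$. For a candidate
$k'$, put $Y_i=\sqrt n(\bu_1(i),\dots,\bu_{k'}(i))$. The \emph{spectral labels}
$\hat z_{k'}\in[k']^n$ minimize the $k'$-means cost of $Y_1,\dots,Y_n$, up to a
factor $1+o(1)$. With the second choice of $\mathcal L$, this is the algorithm
of Rohe et al.\ (2011) adopted by Hu et al.\ (2020). For fixed $k'$ the minimum
can be found in polynomial time (Inaba et al., 1994).

For a labeling $z$, let $n_{uv}$ and $m_{uv}$ count the node pairs and the
edges with labels $\{u,v\}$. Set
\[
\log f(A|\theta,z)=\sum_{u\le v}\{m_{uv}\log\theta_{uv}+(n_{uv}-m_{uv})\log(1-\theta_{uv})\},
\qquad\Lambda(z)=\sup_\theta\log f(A|\theta,z).
\]
The criterion and the estimator are
\[
\hat\ell(k')=\Lambda(\hat z_{k'})-\Big[\lambda n\log k'+\frac{k'(k'+1)}2\log n\Big],
\qquad\hat k=\arg\max_{1\le k'\le K}\hat\ell(k').
\]
We write $\ell(k')$ for the exact CBIC, in which $\max_{z\in[k']^n}\Lambda(z)$
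replaces $\Lambda(\hat z_{k'})$.

Throughout, ``whp'' means with probability tending to one. The letters $c$ and
$C$ denote positive constants that may depend on the model and on $k'$, but not
on $n$.

\section{Asymptotics of the log-likelihood ratio}\label{s:lr}

Fix $k'$ and define
\[
\hat L_{k,k'}=\Lambda(\hat z_{k'})-\log f(A|\theta^*,z^*).
\]
Let $R_{ua}(z)$ be the fraction of nodes with $z(i)=u$ and $z^*(i)=a$. The
\emph{impurity} of $z$ is
\[
e(z)=1-\sum_u\max_aR_{ua}(z).
\]
It vanishes exactly when each cluster lies inside one community. In
particular, subdividing the communities creates no impurity.

\subsection{$k'<k$}

Underfitting is costly for any choice of labels. This fact and the next
theorem are of a standard kind, and we include short proofs.

\begin{theorem}\label{t:under}
Suppose that (A1)--(A3) hold and $k'<k$. Then $\hat L_{k,k'}\le-cn^2\rho_n$ whp.
\end{theorem}

\subsection{$k'=k$}

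\begin{theorem}\label{t:fit}
Suppose that (A1)--(A3) hold. Then $\hat L_{k,k}=O_p(n)$.
\end{theorem}

For $k=1$ there are no labels to estimate, and $\hat L_{1,1}=O_p(1)$.

\subsection{$k'>k$}

Put $q=k'-k$. We first describe the $q$ extra coordinates of the embedding.

\begin{theorem}\label{t:gauss}
Suppose that (A1)--(A3) hold. There are constants $\sigma_a>0$ such that the
empirical distribution of
\[
\sqrt n\,(\bu_{k+1}(i),\dots,\bu_{k+q}(i)),\qquad z^*(i)=a,
\]
converges in probability to $N(0,\sigma_a^2I_q)$, weakly and with its second
moments.
\end{theorem}

The main result of this section is that $k'$-means cannot keep these Gaussian
clouds apart.

\begin{theorem}\label{t:over}
Suppose that (A1)--(A3) hold and $k'>k\ge2$. Then whp
\[
e(\hat z_{k'})\ge c\qquad\text{and}\qquad\hat L_{k,k'}\le-cn^2\rho_n.
\]
\end{theorem}

To illustrate, take two symmetric communities of equal size and $k'=3$. A node
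of community $a$ is embedded near $(\sqrt2\,\mathbf e_a,\xi)$, where
$\xi\sim N(0,1)$. Splitting the first community by the sign of $\xi$ gives the
centers $(\sqrt2\,\mathbf e_1,\pm\sqrt{2/\pi})$ and $(\sqrt2\,\mathbf e_2,0)$.
A node of the second community with $|\xi|>2.91$ is then nearer to a center of
the first. Each misplaced node costs order $d$ in log-likelihood, while the
split gains only $O(n)$ in total.

When $k=1$ there is nothing to mix. Let $\xi\sim N(0,I_q)$, and let $c(\xi)$ be
the nearest point to $\xi$ in a set of $k'=q+1$ points minimizing
$E\|\xi-c(\xi)\|^2$. Put $\Sigma=E\,c(\xi)c(\xi)^T$. Let $\Gamma_{k'}$ be the
set of values of $\tr(J\Sigma J\Sigma)$, over all such optimal sets and all
diagonal matrices $J$ with diagonal entries $\pm1$.

\begin{theorem}\label{t:one}
Suppose that (A1)--(A3) hold and $k'>k=1$. The distance from
$n^{-1}\hat L_{1,k'}$ to $\Gamma_{k'}$ tends to zero in probability. Moreover,
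\[
\Gamma_2=\{4/\pi^2\}\qquad\text{and}\qquad\sup\Gamma_{k'}\le\tfrac{40}{49}\log k'.
\]
\end{theorem}

\section{Consistency of the CBIC}\label{s:cons}

Let $\lambda_0=4/(\pi^2\log2)\approx0.585$, and note that $40/49\approx0.816$.

\begin{theorem}\label{t:main}
Suppose that (A1)--(A3) hold, and let $K\ge\max(k,2)$ be fixed.
\begin{enumerate}
\item[(i)] If $k\ge2$, then $P(\hat k=k)\to1$ for every $\lambda\ge0$. The same
holds when \eqref{eq:pen} is replaced by any penalty of order $o(n^2\rho_n)$,
including zero.
\item[(ii)] If $k=1$, then $P(\hat k=1)\to1$ for $\lambda>40/49$, and
$P(\hat k=1)\to0$ for $\lambda<\lambda_0$.
\item[(iii)] If $\lambda>1$, then $P(\hat k=k)\to1$ for every $k\ge1$, even
with $K=n$.
\end{enumerate}
In particular, $\lambda=1$ is consistent for every model satisfying (A1)--(A3).
\end{theorem}

Gou and Long (2026) proved that the optimal three-point set for $N(0,I_2)$ is a
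centered equilateral triangle with squared circumradius $27/(8\pi)$. Hence
$\Gamma_3=\{729/(128\pi^2)\}$, and this value is less than $\lambda_0\log3$. So
for $K\le3$ the threshold in (ii) is exactly $\lambda_0$.

The exact criterion behaves differently.

\begin{corollary}\label{c:exact}
Suppose that (A1)--(A3) hold and $(4/\pi^2)\max_a\pi_a>\lambda\log(1+1/k)$.
Then $P(\ell(k+1)>\ell(k))\to1$.
\end{corollary}

For each $\lambda$, this condition holds for some model with $k\ge2$. In such a
model the exact CBIC is inconsistent and the spectral CBIC is consistent.

\section{Extension to a degree-corrected SBM}\label{s:dc}

Now let $P(A_{ij}=1)=\omega_i\omega_j\theta^*_{z^*(i)z^*(j)}$, with unknown
$\omega_i>0$. As in Zhao et al.\ (2012), we take the degree parameters to be
discrete.

\medskip\noindent
(A4) The pairs $(z^*(i),\omega_i)$ range over a fixed finite set, each element
of which has a positive limiting frequency, and
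$\omega_i\omega_jB_{z^*(i)z^*(j)}<1$ for all $i,j$.
\medskip

Following Hu et al.\ (2020), we obtain the labels by SCORE (Jin, 2015). That
is, we take $\mathcal L=A/\sqrt d$ and apply $k'$-means to
$Y_i=(\bu_2(i),\dots,\bu_{k'}(i))/\bu_1(i)$. In place of $\Lambda$ we use the
profile log-likelihood of Karrer and Newman (2011). Up to a term free of $z$,
it is
\[
\Lambda^{\rm dc}(z)=\frac12\sum_{u,v}o_{uv}\log\frac{o_{uv}\,o_{++}}{o_{u+}\,o_{v+}},
\qquad o_{uv}=\one_u^TA\one_v.
\]
Here $\one_u$ is the indicator of cluster $u$, and $+$ denotes summation over
an index.

\begin{theorem}\label{t:dc}
Suppose that (A1)--(A4) hold, and let $K\ge k$ be fixed. If $k\ge2$, then whp
\[
\Lambda^{\rm dc}(\hat z_{k'})\le\Lambda^{\rm dc}(\hat z_k)-cn^2\rho_n
\qquad\text{for all }k'\le K,\ k'\ne k.
\]
Hence the CBIC is consistent for every $\lambda\ge0$, and so is the unpenalized
likelihood. If $k=1$, the CBIC is consistent for every $\lambda>1$.
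\end{theorem}

\section{Discussion}\label{s:disc}

Theorem~\ref{t:main} justifies the default $\lambda=1$ for the CBIC with
spectral labels. Part (i) should not be read as advice to drop the penalty in
small networks. With $k$ symmetric communities, the cutoff $2.91$ in our
illustration becomes about $1.25k$. We therefore expect the constant in
Theorem~\ref{t:over} to decrease very quickly with $k$. This is compatible with
the overestimation by the BIC that Hu et al.\ (2020) observed at a few hundred
nodes.

Several questions remain. We keep $k$ fixed, whereas Hu et al.\ (2020) let it
grow. For $k=1$ and $K\ge4$, we locate the smallest admissible $\lambda$ only
within $[\lambda_0,40/49]$. The exponent $20$ in (A3) has not been optimized.
Finally, we assume that the $k'$-means cost is nearly minimal, which excludes
poor local optima of Lloyd's algorithm.

\section{Appendix}

To cover both models, we let node $i$ have a \emph{type} $t(i)\in[T]$, with
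limiting type frequencies $\pi_a>0$. We let
$P(A_{ij}=1)=\rho_nB_{t(i)t(j)}$, where $B$ is a $T\times T$ matrix of rank $k$
with entries in $(0,1)$. The SBM is the case $T=k$. We prove
Theorem~\ref{t:gauss} in this setting, with types in place of communities. Let
$P_a$ be the coordinate projection onto the nodes of type $a$.

For the adjacency matrix, put $\delta_a=1$ and $\Delta=I$. For the Laplacian,
put $\delta_a=\sum_bB_{ab}\pi_b$ and $\Delta=\diag(D_i/(d\delta_{t(i)}))$. In
both cases
\[
\mathcal L=\Delta^{-1/2}M\Delta^{-1/2},\qquad
M_{ij}=A_{ij}(d\delta_{t(i)}\delta_{t(j)})^{-1/2},
\]
and $\|\Delta-I\|=o_p(1)$ by Bernstein's inequality. Also $\max_iD_i\le Cd$
whp. Let $H=M-EM$. Then $|H_{ij}|\le C/\sqrt d$, and for distinct nodes of
types $a$ and $b$,
\[
n\Var H_{ij}\to S_{ab}/\pi_b,\qquad
S_{ab}=\pi_bB_{ab}(1-\rho B_{ab})/(\delta_a\delta_b)>0.
\]
Let $\bar M$ be the block-constant matrix that agrees with $EM$ off the
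diagonal. It has rank $k$, its nonzero eigenvalues have order $\sqrt d$, and
$\|\bar M-EM\|=o(1)$. Let $W$ be a symmetric matrix with independent centered
Gaussian entries on and above the diagonal. Its off-diagonal variances are
those of $H$, and its diagonal variances are twice the within-type variances.
The law of $W$ is invariant under conjugation by $\mathcal O=\prod_aSO(n_a)$,
where $n_a$ now counts the nodes of type $a$.

We use three known results.

\medskip\noindent
(F1) (Ajanki et al., 2019; Zhu, 2020.) For $\operatorname{Im}w>0$, the system
\begin{equation}\label{eq:qve}
-1/\gamma_a=w+(S\gamma)_a,\qquad a\in[T],
\end{equation}
has a unique solution with all $\operatorname{Im}\gamma_a>0$. It has the form
$\gamma_a(w)=\int(y-w)^{-1}\mu_a(dy)$ for symmetric, compactly supported
probability measures $\mu_a$. The empirical spectral distributions of $H$ and
$W$ converge in probability to $\mu=\sum_a\pi_a\mu_a$.

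\medskip\noindent
(F2) (Lehner, 1999; Bandeira et al., 2023; Brailovskaya and van Handel, 2024.)
Let $X=X_0+X_1$ be symmetric of dimension $O(n)$, with $X_0$ deterministic. Let
$X_1$ be a sum of independent centered symmetric matrices that are either all
Gaussian or all of norm $O((\log n)^{-3})$. Suppose that $\|EX_1^2\|=O(1)$ and
that the covariance matrix of the entries has norm $O(1/n)$. Then for every
deterministic $Z\succ0$,
\[
\lambda_{\max}(X)\le\lambda_{\max}(X_0+Z^{-1}+E[X_1ZX_1])+o_p(1).
\]

\noindent
(F3) (Meckes, 2019, Chapter 5.) Under Haar measure on $\mathcal O$, a function
that is $C$-Lipschitz in Frobenius norm differs from its mean by more than
$\epsilon$ with probability at most $2e^{-cn\epsilon^2}$.
\medskip

Let $r$ be the right endpoint of the support of $\mu$.

\begin{lemma}\label{l:edge}
The measure $\mu$ has no atom at $\pm r$. As $\eta\downarrow0$,
$-\gamma(r+\ii\eta)$ tends to a positive vector $x$, which is an isolated
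solution in $\mathbb C^T$ of $1/x_a+(Sx)_a=r$, $a\in[T]$. With
$\mathsf X=\diag(x_a^{-2})$, the matrix $\mathsf X+S$ is invertible. The left
and right kernels of $\mathsf X-S$ are each spanned by a positive vector.
\end{lemma}

\begin{proof}
For real $w>r$, the vector $x(w)=-\gamma(w)$ is positive, is decreasing in $w$,
and solves $1/x_a+(Sx)_a=w$. Since $S$ has positive entries, $x(w)$ has a
finite limit $x$ as $w\downarrow r$. Thus $(r-y)^{-1}$ is $\mu_a$-integrable.
This excludes an atom and gives $-\gamma(r+\ii\eta)\to x$ by dominated
convergence.

Differentiating the equation shows that $y=-x'(w)>0$ satisfies
$y-\diag(x_a(w)^2)Sy>0$. Hence the Perron root of the positive matrix
$\mathsf X^{-1}S$ is at most one. If it were less than one, the implicit
function theorem would continue $\gamma$ analytically through $r$, with real
values on the real axis. Then $r$ would lie outside the support of $\mu$. So
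the root is one, and Perron's theorem gives the claims about $\mathsf X\pm S$.

Let $\alpha>0$ span the left kernel. If $x+y$ is another solution, then
$((\mathsf X-S)y)_a=y_a^2/(x_a^2(x_a+y_a))$, and so
\[
\sum_a\frac{\alpha_ay_a^2}{x_a^2(x_a+y_a)}=0.
\]
Suppose there were a sequence of nonzero such $y$ tending to zero. Along a
subsequence, $y/\|y\|$ would converge to a nonzero complex multiple of the
positive right null vector. Dividing the last display by $\|y\|^2$ would give a
contradiction.
\end{proof}

We normalize $\alpha$ by $\sum_a\alpha_a=1$ and set $\sigma_a^2=\alpha_a/\pi_a$.

\begin{lemma}\label{l:eig}
Both $\|H\|$ and $\|W\|$ tend to $r$ in probability. For fixed $s>k$,
\[
|\kappa_s|=r+o_p(1),\qquad\bu_s^TH\bu_s=\kappa_s+o_p(1).
\]
In the SBM there is an orthogonal matrix $O$ such that
\begin{equation}\label{eq:signal}
\frac1n\sum_i\Big\|\sqrt n\,O(\bu_1(i),\dots,\bu_k(i))^T
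-\sqrt{n/n_{z^*(i)}}\,\mathbf e_{z^*(i)}\Big\|^2=O_p(1/d).
\end{equation}
\end{lemma}

\begin{proof}
Apply (F2) to $\pm H$ and $\pm W$ with $Z=\sum_ax_aP_a$. This bounds the norms
by $r+o_p(1)$. By (F1), any fixed number of their largest singular values then
tend to $r$.

In operator norm, $\mathcal L=\mathcal L_0+H+o_p(1)$, where
$\mathcal L_0=\Delta^{-1/2}\bar M\Delta^{-1/2}$ has rank $k$. Weyl's
inequalities for singular values give $|\kappa_s|=r+o_p(1)$. Hence
$\|\mathcal L_0\bu_s\|\le C$ whp. The nonzero eigenvalues of $\mathcal L_0$
have order $\sqrt d$, so
$|\bu_s^T\mathcal L_0\bu_s|\le C\|\mathcal L_0\bu_s\|^2/\sqrt d=o_p(1)$.

In the SBM, the range of $\mathcal L_0$ is spanned by the orthogonal vectors
$\Delta^{-1/2}P_a\one$. Within a community, the $\Delta_{ii}$ have a common
mean and variance $O(1/d)$. After normalization, these vectors are therefore
within $O_p(d^{-1/2})$ of $P_a\one/\sqrt{n_a}$. The Davis--Kahan theorem gives
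\eqref{eq:signal}.
\end{proof}

In particular, whp, for all node sets $U$ and $V$,
\begin{equation}\label{eq:disc}
|\one_U^T(A-EA)\one_V|\le C\sqrt{d|U||V|}.
\end{equation}

\subsection{Proofs for Theorems \ref{t:under} and \ref{t:fit}}

Write $L(z)=\Lambda(z)-\log f(A|\theta^*,z^*)$.

\begin{lemma}\label{l:lik}
In the SBM the following hold.
\begin{enumerate}
\item[(a)] For fixed $k'$, whp $L(z)\le-c\,e(z)nd+Cn\sqrt d$ for all
$z\in[k']^n$.
\item[(b)] For $n\ge18$, any $k'$ and any $z\in[k']^n$, we have
$Ee^{L(z)}\le n^{k'(k'+1)/2}$. Hence, with probability at least $1-1/n$, for
all $k'\le n$ and all $z\in[k']^n$,
\[
L(z)\le n\log k'+\tfrac{k'(k'+1)}2\log n+2\log n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Assume \eqref{eq:disc}. Let $\kl$ be the Bernoulli relative entropy, and
let $\bar\theta_{uv}=Em_{uv}/n_{uv}$ whenever $n_{uv}>0$. Then
\[
\Lambda(z)-\log f(A|\bar\theta,z)
=\sum_{u\le v}n_{uv}\kl\Big(\frac{m_{uv}}{n_{uv}},\bar\theta_{uv}\Big)
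\le\sum_{u\le v}\frac{(m_{uv}-Em_{uv})^2}{n_{uv}\bar\theta_{uv}(1-\bar\theta_{uv})}\le Cn.
\]
The difference $\log f(A|\bar\theta,z)-\log f(A|\theta^*,z^*)$ is affine in
$A$. Its coefficients are bounded and depend only on the labels of the two
nodes under $z$ and $z^*$. By \eqref{eq:disc} it is within $Cn\sqrt d$ of its
mean, which is
\[
-\sum_{i<j}\kl(EA_{ij},\bar\theta_{z(i)z(j)})
\le-\frac c{\rho_n}\sum_{i<j}(EA_{ij}-\bar\theta_{z(i)z(j)})^2.
\]
If $e(z)>0$, there are $u$ and $a\ne a'$ with $R_{ua},R_{ua'}\ge e(z)/(kk')$.
Choose $b$ with $B_{ab}\ne B_{a'b}$, and then $v$ with $R_{vb}\ge c$. One of
$\theta^*_{ab}$ and $\theta^*_{a'b}$ differs from $\bar\theta_{uv}$ by at least
$c\rho_n$. So at least $c\,e(z)n^2$ terms of the last sum exceed $c\rho_n^2$.

(b) By Stirling's formula, for $N\le n^2/2$,
\[
\sum_{j=0}^N\binom Nj\Big(\frac jN\Big)^j\Big(1-\frac jN\Big)^{N-j}
\le2+\sum_{j=1}^{N-1}\sqrt{\frac N{2\pi j(N-j)}}\le2+\sqrt{\frac{\pi N}2}\le n.
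\]
The quantity $Ee^{L(z)}=\sum_A\sup_\theta f(A|\theta,z)$ is a product of at
most $k'(k'+1)/2$ such sums. Markov's inequality and a union bound give the
second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:under}]
Choose a most frequent community in each cluster. Since $k'<k$, some community
is never chosen, so $e(z)\ge\min_an_a/n$. Apply Lemma~\ref{l:lik}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fit}]
Suppose that $n$ points lie at mean squared distance $\epsilon=o(1)$ from $k$
well separated centers, each of which carries a positive fraction of the
points. Then any constant-factor solution of $k$-means mislabels $O(n\epsilon)$
points, up to a permutation (Lei and Rinaldo, 2015, Lemma 5.3). By
\eqref{eq:signal}, $\hat z_k$ mislabels $O_p(n/d)$ nodes. Relabeling node $i$
changes $\log f(A|\theta^*,z)$ by at most $C(D_i+d)$, which is $O(d)$ for all
$i$ whp. Hence $\hat L_{k,k}\ge-O_p(n)$. Lemma~\ref{l:lik}(b) gives the upper
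bound.
\end{proof}

\subsection{Proofs for Theorem \ref{t:gauss}}

Let $\hat V=\sqrt n(\bu_{k+1},\dots,\bu_{k+q})$, and let $\hat J$ be the
diagonal matrix of the signs of $\kappa_{k+1},\dots,\kappa_{k+q}$. By
Lemma~\ref{l:eig},
\begin{equation}\label{eq:nearmax}
n^{-1}\tr(\hat J\hat V^TH\hat V)=qr+o_p(1).
\end{equation}
Since $\hat J$ takes finitely many values, we may fix a sign matrix $J$ and
prove each claim on the event $\hat J=J$. We first find the second moments of
$\hat V$ within each type, and then bound its entries.

\begin{lemma}\label{l:cov}
For each $a$, $Q_a:=n^{-1}\hat V^TP_a\hat V=\alpha_aI_q+o_p(1)$.
\end{lemma}

\begin{proof}
Let $E_1,\dots,E_T$ be symmetric $q\times q$ matrices with
$\sum_b\alpha_bE_b=0$. There are symmetric matrices $N_b$ such that
\[
x_a^{-2}N_a-\sum_bS_{ab}JN_bJ=E_a,\qquad a\in[T].
\]
Indeed, entry $(s,s')$ is a linear system with matrix
$\mathsf X-J_{ss}J_{s's'}S$, which is solvable by Lemma~\ref{l:edge}. For small
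$\tau>0$, apply (F2) with
\[
X=H\otimes J+\tau\sum_bP_b\otimes E_b,\qquad
Z=\sum_bP_b\otimes(x_bI_q+\tau N_b).
\]
The terms linear in $\tau$ cancel, so $\lambda_{\max}(X)\le r+C\tau^2+o_p(1)$.
Testing $X$ on the unit vector $q^{-1/2}\sum_s\bu_{k+s}\otimes\mathbf e_s$ and
using \eqref{eq:nearmax}, we get $\sum_b\tr(E_bQ_b)\le C\tau+o_p(1)$. Since
$\tau$ is arbitrary and the $E_b$ can be negated, this sum is $o_p(1)$. Finally
take $E_b=(\one\{b=a\}-\alpha_a)E_0$ for an arbitrary symmetric $E_0$, and use
$\sum_bQ_b=I_q$.
\end{proof}

\begin{lemma}\label{l:deloc}
Whp $\max_{i,s}|\hat V_{is}|\le C(\log n)^{3/2}$.
\end{lemma}

\begin{proof}
We adapt the resolvent continuity argument of Erd\H{o}s et al.\ (2013). We
treat eigenvalues near $r$. The argument near $-r$ is the same, because
$\gamma(-\bar w)=-\overline{\gamma(w)}$.

Choose $\epsilon_n\to0$ so slowly that whp the $q$ eigenvalues lie within
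$\epsilon_n$ of $\pm r$. Let $\eta_0=(\log n)^3/n$. Let $\mathcal D$ consist of
the $w$ with $|\operatorname{Re}w-r|\le\epsilon_n$ and
$\eta=\operatorname{Im}w\in[\eta_0,1]$. Put
\[
G=(M-w\Delta)^{-1},\qquad G^{(i)}=(M^{(i)}-w\Delta^{(i)})^{-1},\qquad
\tilde G=(M^{(i)}-w\tilde\Delta)^{-1}.
\]
On $M$, $\bar M$, $H$ and $\Delta$, the superscript $(i)$ deletes row and
column $i$. The matrix $\tilde\Delta$ is $\Delta^{(i)}$ with the degrees
recomputed after node $i$ is removed. Write row $i$ of $M$, without its
diagonal entry, as $\bm=\mathbf f+\mathbf h$, where $\mathbf f=E\bm$. It is
independent of $\tilde G$, and whp $\|\bm\|\le C$ for all $i$.

\emph{Step 1.} Fix a constant $K_0$. We claim that whp, for all $i$ and all
$w\in\mathcal D$ with $\max_{j,l}|\tilde G_{jl}|\le K_0$,
\begin{equation}\label{eq:ld}
\|\tilde G\bm\|_\infty+\Big|\bm^T\tilde G\bm-\sum_j\Var(h_j)\tilde G_{jj}\Big|
\le C(\log n)^{-1/2}.
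\end{equation}
Condition on the graph without node $i$. We may assume that $\|H^{(i)}\|\le C$
and $\frac12I\preceq\tilde\Delta\preceq2I$. For real $\by$, the identity
$\operatorname{Im}\tilde G=\eta\tilde G^*\tilde\Delta\tilde G$ gives
\begin{equation}\label{eq:ward}
\|\tilde G\by\|^2\le2|\by^T\tilde G\by|/\eta.
\end{equation}
So the rows of $\tilde G$ have norm at most $C\chi\sqrt n$, where
$\chi=(\log n)^{-3/2}$.

Let $\by$ be the uniform probability vector on the other nodes of type $t(i)$.
Then $\mathbf f=\bar M^{(i)}\by$, so
\[
\tilde G\mathbf f=\by+\tilde G\by',\qquad
\by'=-(M^{(i)}-\bar M^{(i)}-w\tilde\Delta)\by,\qquad\|\by'\|\le Cn^{-1/2}.
\]
Hence $\|\tilde G\mathbf f\|_\infty\le C\chi$. By \eqref{eq:ward} we also get
$|\mathbf f^T\tilde G\mathbf f|\le Cn^{-1/2}+C\chi|\mathbf f^T\tilde G\mathbf f|^{1/2}$.
Therefore $|\mathbf f^T\tilde G\mathbf f|\le C\chi^2$ and
$\|\tilde G\mathbf f\|\le C\chi\sqrt n$.

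If $\|\mathbf b\|\le C\chi\sqrt n$ and $\|\mathbf b\|_\infty\le C$, Bernstein's
inequality gives $|\mathbf b^T\mathbf h|\le C/\log n$ with probability at least
$1-n^{-30}$. This bounds $\mathbf f^T\tilde G\mathbf h$, each entry of
$\tilde G\mathbf h$, and each partial sum $\sum_{l<j}\tilde G_{jl}h_l$. Stop
the martingale $\sum_jh_j\sum_{l<j}\tilde G_{jl}h_l$ when a partial sum first
exceeds this bound. Freedman's inequality bounds it by $C(\log n)^{-1/2}$, with
the same probability. Bernstein's inequality likewise bounds
$\sum_j\tilde G_{jj}(h_j^2-Eh_j^2)$ by $C(\log n/d)^{1/2}$. This proves
\eqref{eq:ld} for given $i$ and $w$. Since $\|\partial_w\tilde G\|\le Cn^2$, a
union bound over $i$ and a grid of mesh $n^{-10}$, with $K_0+1$ in place of
$K_0$, proves the claim.

\emph{Step 2.} We now argue deterministically on the event of Step 1, with
$K_0$ large. Let
\[
\Psi(w)=\max_{i,j}|G_{ij}-\one\{i=j\}\gamma_{t(i)}(r+\ii\eta)|,\qquad
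\Psi_o=\max_{i\ne j}|G_{ij}|.
\]
We claim that for a small constant $\epsilon_0$, uniformly in $w\in\mathcal D$,
\begin{equation}\label{eq:boot}
\Psi(w)\le\epsilon_0\ \text{ or }\ \eta=1\quad\Longrightarrow\quad\Psi(w)=o(1).
\end{equation}
We use the Schur identities, valid for $j,l\ne i$,
\[
-\frac1{G_{ii}}=w\Delta_{ii}+\bm^TG^{(i)}\bm,\qquad
G_{ij}=-G_{ii}(G^{(i)}\bm)_j,\qquad
G^{(i)}_{jl}=G_{jl}-\frac{G_{ji}G_{il}}{G_{ii}}.
\]
We also use $G^{(i)}-\tilde G=wG^{(i)}N\tilde G$, where
$N=\Delta^{(i)}-\tilde\Delta$ is diagonal with entries in $[0,C/d]$ and trace
at most $C$.

Suppose that $\Psi\le\epsilon_0$. Then the $|G_{ii}|$ are bounded above and
below. The absolute row sums of $wG^{(i)}N$ are at most
$C(\Psi_o+1/d)\le\frac12$, so for every $\by$,
\[
\|(G^{(i)}-\tilde G)\by\|_\infty\le C(\Psi_o+1/d)\|\tilde G\by\|_\infty
\le\tfrac12\|\tilde G\by\|_\infty.
\]
Taking coordinate vectors shows that the entries of $\tilde G$ are at most
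$K_0$, so \eqref{eq:ld} applies. Taking $\by=\bm$ gives
$\|G^{(i)}\bm\|_\infty=o(1)$, and thus $\Psi_o=o(1)$. It follows that
$\tilde G_{jj}=G_{jj}+o(1)$ and
\[
\bm^T(G^{(i)}-\tilde G)\bm=w(G^{(i)}\bm)^TN\tilde G\bm=o(1).
\]
If instead $\eta=1$, all three resolvents have norm at most $2$,
$\|G^{(i)}-\tilde G\|\le C/d$ and $|1/G_{ii}|\le C$. The same conclusions
follow.

Let $g_a$ be the average of $G_{ii}$ over type $a$. In both cases we have shown
that
\[
-1/G_{ii}=r+\ii\eta+(Sg)_{t(i)}+o(1).
\]
So $G_{ii}=g_{t(i)}+o(1)$. Every limit point $(\eta,g)$ solves \eqref{eq:qve}
at $r+\ii\eta$ and has $\operatorname{Im}g\ge0$. If the limiting $\eta$ is
positive, the equation forces $\operatorname{Im}g>0$, and (F1) gives
$g=\gamma(r+\ii\eta)$. If it is zero, then $\|g+x\|_\infty\le\epsilon_0$, and
$g=-x$ because $x$ is isolated. This proves \eqref{eq:boot}.

Since $\Psi$ is continuous in $\eta$, \eqref{eq:boot} gives $\Psi=o(1)$ on all
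of $\mathcal D$. At $w=\kappa_s+\ii\eta_0$ we obtain
\[
\bu_s(i)^2\le\eta_0\operatorname{Im}[(\mathcal L-w)^{-1}]_{ii}
=\eta_0\Delta_{ii}\operatorname{Im}G_{ii}\le C\eta_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
Let $\varphi,\psi:\mathbb R^q\to\mathbb R$ be bounded and Lipschitz, and let
$\xi\sim N(0,I_q)$. For an $n\times q$ matrix $V$ with rows $V_i$, write
$\varphi(V)=(\varphi(V_i))_{i\le n}$. Let $\mathcal R(V,X)$ be either
\[
\frac1n\sum_{t(i)=a}\varphi(V_i)-\pi_aE\varphi(\sigma_a\xi)
\]
or, in the case $T=1$,
\begin{equation}\label{eq:bil}
\frac1n\varphi(V)^TX\psi(V)-r\,E[\varphi(\xi)\xi]^TJ\,E[\psi(\xi)\xi].
\end{equation}
We show that $\mathcal R(\hat V,H)=o_p(1)$ on $\hat J=J$. With
Lemma~\ref{l:cov}, the first choice proves the theorem. The second choice is
used for Theorem~\ref{t:one}. Since $\varphi$ can be negated, an upper bound
suffices. Fix $\epsilon\in(0,1)$. In this proof, $C$ does not depend on
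$\epsilon$ or on the parameters $\zeta,\tau$ chosen below.

\emph{Step 1: approximate eigenvectors of $W$.} Let
$\mathcal V_0=\{V:V^TP_aV=n\alpha_aI_q\text{ for all }a\}$, and for
$\zeta\in(0,1)$ let
\[
\mathcal A(W)=\{V\in\mathcal V_0:\|WV-rVJ\|_F\le\zeta\epsilon\sqrt n\}.
\]
We claim that for small $\zeta$, whp $|\mathcal R(V,W)|\le C\epsilon$ on
$\mathcal A(W)$.

Let $\mathcal E$ be spanned by the eigenvectors of $W$ whose eigenvalues have
modulus at least $r-\zeta$. Each $V\in\mathcal A(W)$ is within $\epsilon\sqrt n$
of a matrix with columns in $\mathcal E$. So $\mathcal A(W)$ contains a
$4\epsilon\sqrt n$-net of size at most $(C/\epsilon)^{q\dim\mathcal E}$. By
(F1) and Lemma~\ref{l:edge}, we can make $\dim\mathcal E/n$ as small as we like
whp by decreasing $\zeta$.

Condition on $W$, assuming $\|W\|\le C$ and $\tr W=o(n)$. Let $O$ be Haar
distributed on $\mathcal O$. For fixed $V\in\mathcal A(W)$, the map
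$O\mapsto\mathcal R(OV,OWO^T)$ is $C$-Lipschitz. We check that its mean is
$O(\epsilon)+o(1)$. The rows of $U=OV$ of type $a$ form a matrix distributed as
$\sqrt{n\alpha_a}\,\Xi(\Xi^T\Xi)^{-1/2}$, where $\Xi$ is an $n_a\times q$
standard Gaussian matrix. The law of large numbers settles the first choice of
$\mathcal R$. For the second, averaging over the rotations that fix $U$ gives
\[
E[OWO^T\mid U]=\frac{U(V^TWV)U^T}{n^2}
+\frac{\tr W-\tr(V^TWV)/n}{n-q}\Big(I-\frac{UU^T}n\Big).
\]
The last term has norm $o(1)$. Also $V^TWV/n=rJ+O(\epsilon)$, and the bounded
vector $U^T\varphi(U)/n$ tends to $E[\varphi(\xi)\xi]$ in probability. The same
holds for $\psi$, which gives the required mean.

For small $\zeta$, (F3) and a union bound over the net now give
$|\mathcal R(OV,OWO^T)|\le C\epsilon$ whp for all $V\in\mathcal A(W)$. The claim
follows, because $OWO^T$ has the law of $W$ and
$\mathcal A(OWO^T)=O\mathcal A(W)$.

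\emph{Step 2: a perturbed maximum.} Let $\mathcal V$ consist of the $V$ with
\[
\max_{i,s}|V_{is}|\le C(\log n)^{3/2},\qquad
\max_a\|V^TP_aV/n-\alpha_aI_q\|\le\epsilon_n.
\]
By Lemmas~\ref{l:cov} and \ref{l:deloc}, we can choose $\epsilon_n\to0$ so that
$\hat V\in\mathcal V$ whp. Define
\[
F(V,X)=n^{-1}\tr(JV^TXV)+\tau\mathcal R(V,X).
\]
If $\|X\|\le C$, then $F$ is $Cn^{-1/2}$-Lipschitz in $V$ on the set
$\|V\|_F\le C\sqrt n$. We claim that for small $\tau>0$, whp
\begin{equation}\label{eq:max}
\max_{V\in\mathcal V}F(V,W)\le qr+C\tau\epsilon.
\end{equation}
Every element of $\mathcal V$ is within $o(\sqrt n)$ of $\mathcal V_0$, so it
suffices to consider $V\in\mathcal V_0$ with $F(V,W)\ge qr$. Since $\mathcal R$
is bounded, such a $V$ satisfies
\[
n^{-1}\|WV-rVJ\|_F^2\le q\|W\|^2+qr^2-2r(qr-C\tau)\le C\tau+o_p(1).
\]
For small $\tau$ it lies in $\mathcal A(W)$. Step 1 then gives
$F(V,W)\le q\|W\|+C\tau\epsilon$, which proves \eqref{eq:max}.

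\emph{Step 3: replacing $W$ by $H$.} We apply Lindeberg's method to a smoothed
maximum, as in Chatterjee (2005). Deleting the diagonal of $W$ changes it by
$o_p(1)$ in norm, so \eqref{eq:max} holds for the resulting matrix $W^\circ$.
Take a $\tau\epsilon\sqrt n$-net $\mathcal N\subset\mathcal V$ with
$\log|\mathcal N|=O(n)$, and set
\[
\Phi(X)=\frac1{\beta n}\log\sum_{V\in\mathcal N}e^{\beta nF(V,X)}.
\]
For a large constant $\beta$, $\Phi(X)$ is within $C\tau\epsilon$ of
$\max_{\mathcal V}F(V,X)$ whenever $\|X\|\le C$. The function $nF$ is affine in
each variable $X_{ij}=X_{ji}$, with slope $O((\log n)^3)$. Hence the first
three derivatives of $\Phi$ in $X_{ij}$ are $O((\log n)^9/n)$, and so is the
third derivative of $h\circ\Phi$ for any $h$ with three bounded derivatives.

The entries of $H$ and $W^\circ$ have the same first two moments, and their
third absolute moments are $O(1/(n\sqrt d))$. Replacing them one at a time
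gives
\[
|Eh(\Phi(H))-Eh(\Phi(W^\circ))|=O\big((\log n)^9/\sqrt d\big)=o(1).
\]
Taking $h$ to be a smooth step function shows that \eqref{eq:max} holds for
$H$, with a larger $C$. Evaluating at $\hat V$ and using \eqref{eq:nearmax}, we
get $\mathcal R(\hat V,H)\le C\epsilon+o_p(1)$. Since $\epsilon$ is arbitrary,
the proof is complete.
\end{proof}

\subsection{Proofs for Theorem \ref{t:over}}

Let $(a,Y)$ be a random pair with $a\in[k]$ and $E\|Y\|^2<\infty$, where $Y$
has at least $k'$ support points. A \emph{clustering} is a joint law of
$(a,Y,u)$ with this marginal and $u\in[k']$. Its centers are $c_u=E[Y|u]$, its
cost is $E\|Y-c_u\|^2$, and its impurity is $1-\sum_u\max_aP(u,a)$. It is
\emph{optimal} if its cost equals
$\inf_{b_1,\dots,b_{k'}}E\min_j\|Y-b_j\|^2$.

In an optimal clustering, $c_u$ is almost surely a nearest center to $Y$. All
$k'$ labels have positive probability and distinct centers, since otherwise
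adding a support point as a new center would lower the cost. The next lemma is
a form of the consistency theorem of Pollard (1981).

\begin{lemma}\label{l:km}
Suppose that the empirical law of $(z^*(i),Y_i)$ converges to the law of
$(a,Y)$, weakly and with second moments. Then every limit point of the
empirical law of $(z^*(i),Y_i,\hat z_{k'}(i))$ is an optimal clustering. The
set of optimal clusterings is weakly compact.
\end{lemma}

\begin{proof}
Using any fixed $b_1,\dots,b_{k'}$ as centers shows that the limit superior of
the empirical cost is at most the optimal cost. Along a convergent subsequence,
$\|Y\|^2$ is uniformly integrable. So the contribution of each label with
positive limiting probability converges to its contribution in the limit. The
other labels contribute nonnegative amounts. Thus the limit is optimal. The
same argument shows that the set of optimal clusterings is closed, and it is
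tight because the marginal is fixed.
\end{proof}

\begin{lemma}\label{l:mix}
Let $k\ge2$ and $q=k'-k\ge1$, and let each $a\in[k]$ have positive probability.
Suppose that, given $a$, we have $Y=(y_a,\xi)$, where $y_a$ is deterministic
and $\xi$ has a rotation invariant law with support $\mathbb R^q$. Then the
impurity of optimal clusterings is bounded away from zero.
\end{lemma}

\begin{proof}
By compactness, it suffices to rule out an optimal clustering of impurity zero.
In such a clustering each label belongs to one community. The centers of
community $a$ are the points $(y_a,b)$ with $b$ in a finite set
$\mathcal B_a\subset\mathbb R^q$, and $\sum_a|\mathcal B_a|=k'$. Points are
assigned to nearest centers and $\xi$ has full support. Hence, for all $a,a'$
and all $\xi\in\mathbb R^q$,
\[
\min_{b\in\mathcal B_a}\|\xi-b\|^2\le\|y_a-y_{a'}\|^2+\min_{b\in\mathcal B_{a'}}\|\xi-b\|^2.
\]
Put $\xi=\tau\mathbf v$ and let $\tau\to\infty$. This gives
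$\max_{\mathcal B_a}b^T\mathbf v\ge\max_{\mathcal B_{a'}}b^T\mathbf v$ for every
$\mathbf v$. So all the sets $\mathcal B_a$ have the same convex hull
$\mathcal P$.

Since $k'>k$, some $\mathcal B_a$ has two points. Then $\mathcal P$ is not a
point, and every $\mathcal B_a$ has at least two points. Thus $k'\ge2k$, and
so $q\ge k\ge2$.

Take $O\in SO(q)$. On the event $a=1$, replace $\xi$ by $O\xi$ and keep the
label $u$. This preserves the law of $(a,Y)$, the cost and the impurity. It
replaces $\mathcal B_1$ by $O\mathcal B_1$ and leaves $\mathcal B_2$ unchanged.
The first paragraph, applied to the new clustering, gives
$O\mathcal P=\mathcal P$. But $\mathcal P$ has a nonzero vertex, whose orbit
under $SO(q)$ is infinite because $q\ge2$. A polytope has finitely many
vertices, so this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:over}]
An orthogonal change of coordinates does not affect $k'$-means. By
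\eqref{eq:signal} and Theorem~\ref{t:gauss}, after such a change the empirical
law of $(z^*(i),Y_i)$ converges in probability, with second moments. In the
limit, $Y=(\mathbf e_a/\sqrt{\pi_a},\sigma_a\xi)$ given $a$, with
$\xi\sim N(0,I_q)$. Every subsequence has a further subsequence on which the
convergence is almost sure. On it, Lemmas~\ref{l:km} and \ref{l:mix} give
$\liminf e(\hat z_{k'})\ge c$, where $c>0$ does not depend on the subsequence.
So $e(\hat z_{k'})\ge c/2$ whp. Lemma~\ref{l:lik}(a) gives the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{t:one}}

Here $T=1$, $\sigma_1=1$ and $r=2\sqrt S$. From any subsequence, extract one on
which the limits in the proof of Theorem~\ref{t:gauss} hold almost surely. We
require this for a countable family of test functions that determines weak
convergence and is dense in $L^2(N(0,I_q))$, and also for the limits in
Lemma~\ref{l:eig}. For a given outcome, pass to a further subsequence on which
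$\hat J=J$ and the clustering converges.

By Lemma~\ref{l:km}, the limit assigns $\xi$ to its nearest point in an optimal
set $\{c_u\}$, and its cells have probabilities $p_u>0$. Approximate the
indicators of the cells in $L^2$ by test functions. Since $\|H\|$ is bounded,
\eqref{eq:bil} gives
\[
n^{-1}\one_u^TH\one_v\to r\,p_up_v\,c_u^TJc_v.
\]
We have $m_{uv}-n_{uv}\theta^*=\delta_1\sqrt d\,\one_u^TH\one_v$ for $u\ne v$,
and half of this for $u=v$. Also $d\delta_1^2\sim n\theta^*(1-\theta^*)/S$. In
particular $m_{uv}/(n_{uv}\theta^*)\to1$, so Taylor expansion gives
\[
\hat L_{1,k'}=\sum_{u\le v}n_{uv}\kl\Big(\frac{m_{uv}}{n_{uv}},\theta^*\Big)
=(1+o(1))\frac n{4S}\sum_{u,v}\frac{(\one_u^TH\one_v)^2}{n^2p_up_v}.
\]
Hence $n^{-1}\hat L_{1,k'}\to\sum_{u,v}p_up_v(c_u^TJc_v)^2=\tr(J\Sigma J\Sigma)$,
which proves the first claim.

For $k'=2$, the unique optimal set is $\{\pm\sqrt{2/\pi}\}$ (Graf and Luschgy,
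2000). So $\Gamma_2=\{4/\pi^2\}$.

For general $k'$ we use the Gaussian rate-distortion bound. The error
$\xi-c_u$ has covariance $I-\Sigma$. Writing $h$ for differential entropy,
\[
\log k'\ge h(\xi)-h(\xi|u)\ge h(\xi)-h(\xi-c_u)\ge-\tfrac12\log\det(I-\Sigma).
\]
The function $-\log(1-y)-\frac{49}{20}y^2$ is nonnegative on $[0,1)$. Indeed,
its local minima are at $0$ and $5/7$, and its value at $5/7$ is
$\log\frac72-\frac54>0$. Therefore
$\tr(J\Sigma J\Sigma)\le\tr\Sigma^2\le\frac{40}{49}\log k'$. \qed

\subsection{Proofs of Theorem \ref{t:main} and Corollary \ref{c:exact}}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $k\ge2$. Theorems~\ref{t:under}, \ref{t:fit} and \ref{t:over} give
$\hat L_{k,k'}-\hat L_{k,k}\le-cnd$ whp for each $k'\le K$ other than $k$. This
proves (i). For $k=1$ we have
\[
\hat\ell(k')-\hat\ell(1)=\hat L_{1,k'}-\lambda n\log k'+o_p(n),
\]
so (ii) follows from Theorem~\ref{t:one}.

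For (iii), Lemma~\ref{l:lik}(b) and Theorem~\ref{t:fit} give
\[
\hat\ell(k')-\hat\ell(k)\le-(\lambda-1)n\log k'+O_p(n),
\]
uniformly in $k'\le n$. Given $\epsilon>0$, there is therefore a fixed $K_1$
such that $P(\hat k>K_1)\le\epsilon$ for large $n$. Parts (i) and (ii) apply to
the candidates $k'\le K_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:exact}]
By Lemma~\ref{l:lik}(a), whp every $z\in[k]^n$ with $L(z)\ge0$ has
$e(z)\le C/\sqrt d$. Such a $z$ agrees with a relabeling of $z^*$ outside
$o(n)$ nodes, and there are $e^{o(n)}$ such labelings. The moment bound in
Lemma~\ref{l:lik}(b) then gives $\max_{z\in[k]^n}L(z)=o_p(n)$.

Now split the largest community in two by spectral clustering of its induced
subgraph, and keep the other true labels. By Theorem~\ref{t:one}, the pairs
inside that community contribute $(4/\pi^2)\max_an_a+o_p(n)$ to $L$. (The
subgraph may miss the bound in (A3) by a constant factor, which affects none of
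the proofs.) The other pairs contribute a nonnegative amount. The penalty
increases by $\lambda n\log(1+1/k)+o(n)$, and the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:dc}}

Take the pairs $(z^*(i),\omega_i)$ as types. The matrix of connection
probabilities between types has rank $k$, so Theorem~\ref{t:gauss} applies. In
this proof, $a$ and $b$ again index communities, and $B$ is the $k\times k$
matrix of (A2).

\emph{The denominators.} By Perron's theorem, the top eigenvalue of $\bar M$
exceeds the others in modulus by $c\sqrt d$, and its eigenvector has entries of
order $n^{-1/2}$. Whp the same gap holds for $M$ and for all $M^{(i)}$. Take
$\bu_1\ge0$, and let $\tilde\bu\ge0$ be the top unit eigenvector of $M^{(i)}$.
By the Davis--Kahan theorem, at least half of the entries of $\tilde\bu$ exceed
$c/\sqrt n$. Since $\tilde\bu$ is independent of the row $\bm$, Chernoff's
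bound gives $\bm^T\tilde\bu\ge c\sqrt{d/n}$ for all $i$ whp.

Let $\bu'$ be $\bu_1$ without entry $i$. The eigenvalue equation reads
\[
(\kappa_1-M^{(i)})\bu'=\bu_1(i)\bm,\qquad\kappa_1\bu_1(i)=\bm^T\bu'.
\]
By the first equation, the component of $\bu'$ orthogonal to $\tilde\bu$ has
norm at most $C\bu_1(i)/\sqrt d$. If $\bu_1(i)\le\frac12$, the component along
$\tilde\bu$ is therefore at least $\frac12$. The second equation then gives
$\kappa_1\bu_1(i)\ge c\sqrt{d/n}-C\bu_1(i)/\sqrt d$. As $\kappa_1\le C\sqrt d$,
we conclude that $\min_i\bu_1(i)\ge c/\sqrt n$ whp.

\emph{The labels.} The range of $\bar M$ consists of the vectors
$(\omega_iv_{z^*(i)})_i$ with $v\in\mathbb R^k$. Apply the Davis--Kahan theorem
to $\bu_1$ and to the span of $\bu_1,\dots,\bu_k$. After an orthogonal change
of coordinates, the first $k-1$ entries of $Y_i$ converge in mean square to a
deterministic point $y_{z^*(i)}$. The vectors $(1,y_a)$ are linearly
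independent, so the $y_a$ are distinct.

If $k'>k$, Theorem~\ref{t:gauss} shows that the remaining entries converge in
law, within each community, to a finite mixture of nondegenerate centered
isotropic normal laws. The bound on the denominators gives uniform
integrability of $\|Y_i\|^2$. By Lemmas~\ref{l:km} and \ref{l:mix},
$e(\hat z_{k'})\ge c$ whp when $k'>k\ge2$. This bound is automatic when $k'<k$.
When $k'=k$, the optimal cost is zero, and Lemma~\ref{l:km} shows that
$\hat z_k$ mislabels $o_p(n)$ nodes.

\emph{The likelihood for $k\ge2$.} Let
$\tilde R_{ua}=n^{-1}\sum_i\omega_i\one\{z(i)=u,z^*(i)=a\}$ and
$\tilde\pi_a=\sum_u\tilde R_{ua}$. By \eqref{eq:disc},
$o_{uv}/(nd)=(\tilde RB\tilde R^T)_{uv}+o_p(1)$ uniformly in $z$. Draw $(a,b)$
with probability proportional to $\tilde\pi_a\tilde\pi_bB_{ab}$. Then draw $u$
and $v$ independently, with probabilities $\tilde R_{ua}/\tilde\pi_a$ and
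$\tilde R_{vb}/\tilde\pi_b$. With $I$ denoting mutual information, we have
uniformly in $z$,
\[
\Lambda^{\rm dc}(z)/(nd)=\tfrac12(\tilde\pi^TB\tilde\pi)\,I(u;v)+o_p(1).
\]
The density of $(a,b)$ with respect to the product of its marginals is
proportional to $B_{ab}/((B\tilde\pi)_a(B\tilde\pi)_b)$. By Jensen's
inequality, $I(u;v)\le I(a;b)$, with equality only if this density is a
function of $(u,v)$. The matrix of densities is nonsingular, so its rows are
distinct, and equality forces impurity zero. By compactness, $e(z)\ge c$
implies that $I(a;b)-I(u;v)$ is bounded away from zero. At $\hat z_k$ this
difference is $o_p(1)$. This proves the claim for $k\ge2$.

\emph{The likelihood for $k=1$.} By Lemma~\ref{l:km}, whp every cluster of
$\hat z_{k'}$ has at least $cn$ nodes. For any such $z$,
\[
\Lambda^{\rm dc}(z)=\min_{b_1,\dots,b_{k'}>0}\frac12\sum_{u,v}
\Big(o_{uv}\log\frac{o_{uv}}{b_ub_v}-o_{uv}+b_ub_v\Big).
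\]
Take $b_u=\sqrt{\theta^*}\sum_{z(i)=u}\omega_i$, so that $b_ub_v=Eo_{uv}+O(d)$.
By \eqref{eq:disc} and Taylor expansion,
$\Lambda^{\rm dc}(z)\le\frac12\|Z\|^2+o(n)$, where $Z$ has entries
$(m_{uv}-Em_{uv})/\sqrt{Em_{uv}}$ for $u\le v$.

For a unit vector $\mathbf v$, the variable $\mathbf v^TZ$ is a sum of
independent centered terms of size $O((nd)^{-1/2})$, with total variance at
most one. For fixed $\tau>0$, Bernstein's inequality gives
$P(\mathbf v^TZ>\sqrt{2\tau n})\le e^{-(1-o(1))\tau n}$. A union bound over the
$(k')^n$ labelings and an arbitrarily fine finite net of unit vectors yields
$\Lambda^{\rm dc}(\hat z_{k'})\le n\log k'+o_p(n)$. Since
$\Lambda^{\rm dc}(\hat z_1)=0$, every $\lambda>1$ is consistent. \qed

\section*{References}
{\small\parindent=0pt\parskip=3pt

Ajanki, O., Erd\H{o}s, L. and Kr\"uger, T. (2019). Quadratic vector equations on complex upper half-plane. \emph{Mem. Amer. Math. Soc.} 261.

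Backhausz, \'A. and Szegedy, B. (2019). On the almost eigenvectors of random regular graphs. \emph{Ann. Probab.} 47.

Bandeira, A., Boedihardjo, M. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234.

Bourgade, P., Huang, J. and Yau, H.-T. (2017). Eigenvector statistics of sparse random matrices. \emph{Electron. J. Probab.} 22.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34.

Cerqueira, A. and Leonardi, F. (2020). Estimation of the number of communities in the stochastic block model. \emph{IEEE Trans. Inform. Theory} 66.

Cerqueira, A., Leonardi, F. and Matias, C. (2026). Sharp penalization for stochastic block model order estimation. arXiv:2612.10641.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Erd\H{o}s, L., Knowles, A., Yau, H.-T. and Yin, J. (2013). Spectral statistics of Erd\H{o}s--R\'enyi graphs I: Local semicircle law. \emph{Ann. Probab.} 41.

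Gou, Y. and Long, C. (2026). The optimal three-point quantizer of the standard Gaussian. arXiv:2611.36858.

Graf, S. and Luschgy, H. (2000). \emph{Foundations of Quantization for Probability Distributions}. Springer.

He, Y., Huang, J. and Wang, C. (2025). Extremal eigenvectors of sparse random matrices. Preprint.

Holland, P., Laskey, K. and Leinhardt, S. (1983). Stochastic blockmodels: First steps. \emph{Social Networks} 5.

Hu, J., Qin, H., Yan, T. and Zhao, Y. (2020). Corrected Bayesian information criterion for stochastic block models. \emph{J. Amer. Statist. Assoc.} 115. arXiv:1611.01238.

Inaba, M., Katoh, N. and Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. \emph{Proc. 10th Symp. Comput. Geom.}

Jin, J. (2015). Fast community detection by SCORE. \emph{Ann. Statist.} 43.

Jin, J., Ke, Z., Luo, S. and Wang, M. (2023). Optimal estimation of the number of network communities. \emph{J. Amer. Statist. Assoc.} 118.

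Karrer, B. and Newman, M. (2011). Stochastic blockmodels and community structure in networks. \emph{Phys. Rev. E} 83.

Knowles, A. and Yin, J. (2013). Eigenvector distribution of Wigner matrices. \emph{Probab. Theory Related Fields} 155.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43.

Ma, S., Su, L. and Zhang, Y. (2021). Determining the number of communities in degree-corrected stochastic block models. \emph{J. Mach. Learn. Res.} 22.

Meckes, E. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.

Pollard, D. (1981). Strong consistency of $k$-means clustering. \emph{Ann. Statist.} 9.

Rohe, K., Chatterjee, S. and Yu, B. (2011). Spectral clustering and the high-dimensional stochastic blockmodel. \emph{Ann. Statist.} 39.

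Salda\~na, D. F., Yu, Y. and Feng, Y. (2017). How many communities are there? \emph{J. Comput. Graph. Statist.} 26.

Taing, R. and Levin, K. (2026). On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.

Wang, Y. X. R. and Bickel, P. (2017). Likelihood-based model selection for stochastic block models. \emph{Ann. Statist.} 45.

Zhao, Y., Levina, E. and Zhu, J. (2012). Consistency of community detection in networks under degree-corrected stochastic block models. \emph{Ann. Statist.} 40.

Zhu, Y. (2020). A graphon approach to limiting spectral distributions of Wigner-type matrices. \emph{Random Structures Algorithms} 56.
\par}
\end{document}
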